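# A short analysis of the dominance-based fptas for the 0–1 multi-objective knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Bazgan, Hugot, and Vanderpooten (2009): for a fixed number of objectives and any polynomial error function, their dynamic programming algorithm is an fptas for the 0–1 multi-objective knapsack problem and returns a reduced $(1+\varepsilon)$-approximation.

The proof considers the set of solutions that the algorithm can still reach. Branching on an item leaves this set unchanged, and pruning costs one approximation factor. The guarantee then follows from a one-line computation with sums of sets, valid for every family of transitive dominance relations.

**Keywords:** multi-objective knapsack problem, approximation scheme, dynamic programming, dominance relations.

## 1 Introduction

A multi-objective combinatorial problem may have exponentially many non-dominated criterion vectors, so one often looks for a $(1+\varepsilon)$-approximation instead. Under mild assumptions, and for a fixed number of objectives, there is one of polynomial size (Papadimitriou and Yannakakis, 2000). A fully polynomial time approximation scheme (fptas) computes such a set in time polynomial in the size of the instance and in $1/\varepsilon$.

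For the 0–1 multi-objective knapsack problem, schemes were given by Safer and Orlin (1995) and Erlebach et al. (2002). Bazgan et al. (2009) designed a more flexible one, in which states are discarded through dominance relations and the error may be spread unevenly over the phases. Their result has two parts. The algorithm is correct for every family of transitive dominance relations, and it is polynomial for the relations induced by a geometric grid with a polynomial error function. We prove both parts in full.

Two ways of proving correctness serve as points of comparison. Bazgan et al. (2009) take a solution that has been lost, locate the last phase at which one of its restrictions disappears, replace it by another solution, and repeat along a subsequence of phases. The usual argument for trimmed dynamic programs is a forward induction (Woeginger, 2000; Erlebach et al., 2002; see Doerr et al., 2011, Proposition 1, for the exact case). It shows that every partial solution has a surviving representative that is no heavier and almost as profitable. This two-part invariant has to be carried through each transition, and it is false for general dominance relations (Section 3.2).

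We compare only consecutive phases, and only through the complete solutions that remain reachable. No restriction has to be traced, no invariant on weights is maintained, and there is no case distinction on whether an item is packed. The comparison is the single formula (3) below.

The ingredients are classical. Keeping a good solution reachable is the usual justification of dominance tests in branch-and-bound (Ibaraki, 1977). Composing approximations of sums of sets is standard for subset sum and knapsack (Bringmann and Nakos, 2021; Chen et al., 2025). The algorithm, the relations, and the idea behind the counting in Section 4.2 are those of Bazgan et al. (2009). Our contribution is the shorter derivation, which relies on no outside result.

Section 2 fixes the notation. Section 3 describes the algorithm and proves its correctness for general dominance relations. Section 4 treats the grid relations and the running time. We close with brief conclusions.

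## 2 Preliminaries

Let $D$ be a binary relation on a finite set $A$. A subset $B$ is *covering* if every $a\in A\setminus B$ satisfies $b\,D\,a$ for some $b\in B$. It is *independent* if $b\,D\,b'$ never holds for distinct $b,b'\in B$.

### 2.1 The 0–1 multi-objective knapsack problem

We are given an integer capacity $W>0$ and $n$ items. Item $k$ is a vector $a^k=(v_1^k,\dots,v_p^k,w^k)$ made of $p$ non-negative integer profits and a positive integer weight. A set of items is represented by the sum $s$ of its vectors. It is *feasible* if $s_{p+1}\le W$, and the profits $s_1,\dots,s_p$ are to be maximized. For sets of vectors we write

$$A+B=\{a+b: a\in A,\ b\in B\},\qquad [A]=\{a\in A: a_{p+1}\le W\}.$$

### 2.2 Approximation

For $\rho\ge1$, we write $A\succeq_\rho B$ if for every $b\in B$ there is $a\in A$ with $\rho\,a_i\ge b_i$ for $i=1,\dots,p$. Clearly

$$A\succeq_\rho B\ \text{ and }\ B\succeq_\sigma C\quad\Longrightarrow\quad A\succeq_{\rho\sigma}C. \tag{1}$$

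Let $X$ be the set of vectors of feasible solutions. A set $A\subseteq X$ is a *$(1+\varepsilon)$-approximation* if $A\succeq_{1+\varepsilon}X$. It is *reduced* if it is also independent for the relation $\Delta$, where $s\,\Delta\,s'$ means $s_i\ge s'_i$ for $i=1,\dots,p$.

## 3 Dynamic programming with dominance relations

Section 3.1 introduces states and dominance relations. Section 3.2 gives the algorithm and proves its guarantee.

### 3.1 States, extensions and dominance

For $k=0,\dots,n$, let

$$S^k=[\{0,a^1\}+\dots+\{0,a^k\}],\qquad R^k=\{0,a^{k+1}\}+\dots+\{0,a^n\},$$

where an empty sum is $\{0\}$. The elements of $S^k$ are the *states* of phase $k$. The *extensions* of $s\in S^k$ are the elements of $[\{s\}+R^k]$. Note that $X=S^n=[R^0]$.

**Definition 1 (Error function)** An *error function* is a map $e:\{1,\dots,n\}\to\mathbb R_{\ge0}$ with $\sum_k e(k)\le1$. Given $\varepsilon\ge0$, we put $\rho_k=(1+\varepsilon)^{e(k)}$. Thus $\rho_k\ge1$ and $\rho_1\cdots\rho_n\le1+\varepsilon$.

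**Definition 2 (Family of dominance relations)** Relations $D^k$ on $S^k$, $k=1,\dots,n$, form a *family of dominance relations* for $\varepsilon$ and $e$ if

$$s\,D^k s'\quad\Longrightarrow\quad[\{s\}+R^k]\succeq_{\rho_k}[\{s'\}+R^k]. \tag{2}$$

This is Definition 3 of Bazgan et al. (2009), written in our notation.

### 3.2 The algorithm and its guarantee

**Algorithm 1** (Bazgan et al., 2009)

1. Set $C^0\leftarrow\{0\}$.
2. For $k=1,\dots,n$:
   - Set $T^k\leftarrow[C^{k-1}+\{0,a^k\}]$ and $C^k\leftarrow\emptyset$.
   - For each $s\in T^k$, in any order: if no $c\in C^k$ satisfies $c\,D^ks$, remove from $C^k$ every $c$ with $s\,D^kc$, and insert $s$.
3. Return $C^n$.

A pointer from each state to its predecessor allows the corresponding sets of items to be recovered.

**Proposition 1** *If $D^k$ is transitive, then at the end of phase $k$ the set $C^k$ is an independent and covering subset of $T^k$ for $D^k$.*

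**Proof:** Throughout the inner loop, $C^k$ is independent and covers the states examined so far. Indeed, a rejected state is dominated by a member of $C^k$. An inserted state is incomparable with the members that stay. It dominates the members that leave and, by transitivity, everything they dominated. □

The original pseudo-code stops searching for a state that dominates $s$ once it meets some $c'$ with $s\,D^kc'$ but not $c'D^ks$. This gives the same set $C^k$: a member $c$ with $c\,D^ks$ would satisfy $c\ne c'$ and $c\,D^kc'$, contrary to independence.

**Theorem 1** *For any $\varepsilon\ge0$, any error function, and any family of transitive dominance relations $D^1,\dots,D^n$, Algorithm 1 returns a $(1+\varepsilon)$-approximation. If $\Delta\subseteq D^n$, this approximation is reduced.*

**Proof:** For $k=1,\dots,n$,

$$[C^k+R^k]\ \succeq_{\rho_k}\ [T^k+R^k]\ =\ [C^{k-1}+\{0,a^k\}+R^k]\ =\ [C^{k-1}+R^{k-1}]. \tag{3}$$

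The first step follows from (2), since $C^k$ covers $T^k$. The second holds because an overweight vector stays overweight when items are added. The third is the definition of $R^{k-1}$.

By (1), these $n$ relations give $C^n=[C^n+R^n]\succeq_{1+\varepsilon}[C^0+R^0]=X$. Finally, $C^n$ is independent for $D^n$, and hence for $\Delta$ if $\Delta\subseteq D^n$. □

The usual forward invariant fails at this level of generality. Take $p=1$, $n=W=2$ and $a^1=a^2=(1,1)$. The relation $D^1$ consisting of the single pair $((1,1),(0,0))$ is transitive and satisfies (2). It gives $C^1=\{(1,1)\}$, so no surviving state is as light as the empty knapsack.

## 4 Dominance relations from a grid

From now on $\varepsilon>0$. We check in Section 4.1 that Theorem 1 applies to the grid relations, and we count states in Section 4.2.

### 4.1 The family of relations

Let $u\ge0$ be an integer. If $u=0$ or $e(k)=0$, put $r_k(u)=u$. Otherwise, let $r_k(u)$ be the largest of $1,\rho_k,\rho_k^2,\dots$ that does not exceed $u$. The map $r_k$ is non-decreasing, and

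$$r_k(u)\le u\le\rho_k\,r_k(u). \tag{4}$$

Define $G^k$ on $S^k$ by

$$s\,G^ks'\iff\begin{cases}r_k(s_i)\ge r_k(s'_i)&\text{for } i=1,\dots,p,\text{ and}\\ s_{p+1}\le s'_{p+1}&\text{if } k<n.\end{cases}$$

This is the relation $D^k_{\underline\Delta_\varepsilon}$ of Bazgan et al. (2009), who label each grid interval by its rank rather than by its left endpoint.

**Proposition 2** *For any error function, $G^1,\dots,G^n$ is a family of transitive dominance relations, and $\Delta\subseteq G^n$.*

**Proof:** Transitivity is clear, and $\Delta\subseteq G^n$ because $r_n$ is non-decreasing. Let $s\,G^ks'$, and let $z\in R^k$ be such that $s'+z$ is feasible. Then $s+z$ is feasible, since either $s$ is no heavier than $s'$, or $k=n$ and $z=0$. By (4), for $i\le p$,

$$s'_i+z_i\le\rho_k r_k(s'_i)+z_i\le\rho_k r_k(s_i)+z_i\le\rho_k(s_i+z_i).$$

This proves (2). □

### 4.2 Complexity

**Definition 3 (Polynomial error function)** An error function is *polynomial* if there are positive constants $c,d$ and a positive integer $t=O(\log n)$ such that $e(k)\ge1/(cn^d)$ when $t$ divides $k$, and $e(k)=0$ otherwise.

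Let $U=\max\{1,\max_i\sum_kv_i^k\}$. As in the original analysis, running time counts arithmetic operations, including the logarithms and integer parts that locate a profit in the grid.

**Theorem 2** *For any $\varepsilon>0$ and any polynomial error function, Algorithm 1 with the relations $G^k$ returns a reduced $(1+\varepsilon)$-approximation in time*

$$O\big(p\,n\,4^tL^{2p}\big),\qquad\text{where } L=2+cn^d(1+1/\varepsilon)\ln U.$$

*For fixed $p$, it is therefore an fptas.*

**Proof:** Correctness follows from Theorem 1 and Proposition 2.

Let $k$ be a positive multiple of $t$. Since $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$, the map $r_k$ takes at most $2+\ln U/\ln\rho_k\le L$ values on $\{0,\dots,U\}$. Two states with the same rounded profits are comparable under $G^k$, so independence gives $|C^k|\le L^p$. This bound also holds for $k=0$.

Every phase satisfies $|C^k|\le|T^k|\le2|C^{k-1}|$ and comes at most $t$ phases after a multiple of $t$. Hence $|T^k|\le2^tL^p$ for all $k$. Each of the $n$ phases costs $O(p|T^k|^2)$, which gives the stated bound. Finally, $4^t=n^{O(1)}$. □

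The running time is also polynomial in bit operations when $\varepsilon$ is rational and each non-zero $e(k)$ is a fraction $\alpha/\beta$ of polynomially bounded positive integers. This includes the three error functions used by Bazgan et al. (2009). Indeed, the exponent of $r_k(u)$ can be found with the tests $\rho_k^j\le u$ for $j\le L$, and each of them is the exact rational comparison $(1+\varepsilon)^{\alpha j}\le u^\beta$.

## 5 Conclusions

We have reproved the correctness and complexity theorems of Bazgan et al. (2009) under their original hypotheses. The error analysis reduces to formula (3), and the complexity analysis to one uniform bound on the number of states.

Formula (3) does not depend on how the discarded states are selected. A phase may contain several pruning passes, each keeping a covering subset for a relation that satisfies (2) with its own factor, and these factors may be chosen during the run. Each pass adds one link to the chain. The output is therefore still a $(1+\varepsilon)$-approximation, provided that the product of all the factors is at most $1+\varepsilon$.
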